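# Blind Cryo-EM: Separating a Structure From Unknown Analytic Optics Via Distribution Matching

Claude

*Autonomous unpublished manuscript*

***Abstract*—Distribution-matching methods for single-particle cryo-electron microscopy (cryo-EM), such as CryoGAN, are given the distribution of the contrast transfer function. We ask what the images determine when the optics must be learned as well, with no parametric model. In our continuous-domain setting, the transfer function is a random entire function that is independent of the pose, locally uniformly bounded, and bounded away from zero at the origin. The poses have an unknown density and the shifts are bounded. The noise is either centered Gaussian or known, with a nonvanishing characteristic functional. We prove a dichotomy for all compactly supported structures. Suppose that two experiments produce the same image distribution. Then either their projections and their transfer functions agree in distribution up to one isotropic filter, or structure and optics have traded places. In the latter case, almost every transfer function of each experiment is divisible by the anisotropic part of a Fourier slice of the other structure. Consequently, when transfer functions are real-valued, a nondegenerate structure (for instance, any voxel volume) is identifiable up to an isometry and an isotropic filter if and only if it has no center of symmetry. The proof rests on an irreducibility property of the zeros of a random Fourier slice. The results concern uniqueness, not stability.**

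***Index Terms*—Cryo-EM, blind deconvolution, contrast transfer function, distribution matching, identifiability, point processes.**

## I. Introduction

In single-particle cryo-EM, each image is a projection of a randomly oriented molecule, filtered by the microscope and corrupted by noise. The filter, known as the contrast transfer function (CTF), varies from image to image.

CryoGAN [1] reconstructs the molecule by adjusting a volume until its simulated images have the same distribution as the data. It uses the CTF in an unusual way. No measured image is ever paired with its own CTF, because the simulator only draws from the *distribution* of CTFs. The recovery theorem of [1] assumes that this distribution is known exactly.

This design raises a question. If the simulator draws its filters from a second, freely trainable generator, can distribution matching still tell the molecule from the microscope?

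Two ambiguities are evident. An isotropic blur can be attributed to either of them. They can also trade places, since projections of $f$ blurred by random projections of $g$ look like projections of $g$ blurred by random projections of $f$. One might expect many intermediate solutions, in which the optics take over one convolution factor of the molecule, or take over the molecule in only some of the images. We show that the exchange is all or nothing.

### A. Contributions and Outline

Under the assumptions of Section IV, we establish (1) a dichotomy for blind distribution matching that needs no genericity hypothesis on the structures; and (2) its consequence for physical optics, namely that a center of symmetry is the only obstruction to blind identification of a nondegenerate structure. A chiral molecule never has such a center.

Section II reviews earlier work, and Section III sets up the model. The theorems are stated in Section IV and the main tool in Section V. Section VI tests the hypotheses on examples, and Section VII discusses the scope of the results. Proofs are in the Appendix.

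## II. Related Works

**Identifiability in Cryo-EM.** The guarantee in [1] builds on [2] and takes the laws of all imaging parameters as given. Unknown orientations can be recovered from common lines or from moments [3], [4]. Unknown pose distributions are treated in [5] and, for orbit recovery, in [6]. Recent guarantees for moments of tomographic projections appear in [7], [8]. To our knowledge, none of these results allows an unknown distribution of filters. In practice, the CTF is fitted within a parametric family [9], [10].

**Blind Deconvolution.** The idea of separating a convolution through the complex zeros of its Fourier transform is due to Lane and Bates [11]. Symmetric factors are the known obstruction to reconstruction from Fourier phase [12], and coprimality underlies multichannel deconvolution [13]. These arguments require hypotheses on the factors of individual transforms. Here the individual slices may be reducible, and they differ between images. What we show to be irreducible is their distribution. Blur generators have been trained adversarially for natural images in [14].

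**Factorization of Distributions.** Studying a probability law through the factors of its generating function is classical [15]. Deconvolution with unknown additive noise is possible when the noise has independent components [16]. We assume no such structure for the filter.

## III. Blind Single-Particle Cryo-EM

### A. Image-Formation Model

A *structure* $f$ is a compactly supported probability measure on $\mathbb R^3$ with centroid $0$. Its Fourier transform $F(\xi)=\int e^{-i\xi\cdot x}\,df(x)$ is entire, with $F(0)=1$ and $\nabla F(0)=0$. The projection at pose $R\in SO(3)$ has as its transform the *slice*

$$F_R(\eta)=F\big(R(\eta_1,\eta_2,0)^{\mathsf T}\big).$$

We observe

$$\hat y(\eta)=K(\eta)\,e^{-it\cdot\eta}\,F_R(\eta)+\hat n(\eta),\qquad \eta\in D. \tag{1}$$

Here $D\subset\mathbb R^2$ is an open disc centered at $0$, $K$ is a random filter, $t$ is a random shift, and $\hat n$ is a random generalized function. The normalization of $f$ is harmless, since its mass can be absorbed into $K$ and its position into $t$.

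### B. Problem Statement

An *experiment* consists of $f$ and the law of $(K,R,t,\hat n)$. We compare the true experiment with a simulated one, which has structure $g$, transform $G$, and variables $(K',R',t',\hat n')$. The two *match* if $\hat y$ has the same law in both. Our goal is to describe the matching pairs. We write $\overset{d}{=}$ for equality in law.

### C. The Isotropic Factor

Let $c_1,c_2,\dots$ be the complex numbers $c$ for which $\xi\cdot\xi-c$ divides $F$, repeated according to multiplicity. For every $\omega\in S^2$, the numbers $\pm\sqrt{c_j}$ are zeros of $z\mapsto F(z\omega)$, a function of exponential type. Hence $\sum_j|c_j|^{-1}<\infty$, and

$$F=F^\circ F^\flat,\qquad F^\circ(\xi)=\prod_j\Big(1-\frac{\xi\cdot\xi}{c_j}\Big), \tag{2}$$

with both factors entire. The *isotropic factor* $F^\circ$ is real on $\mathbb R^3$ and has the same slice at every pose, which we also denote by $F^\circ$. We call $F^\flat$ the *anisotropic part*.

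Hadamard's factorization theorem [17, Ch. 2] and the normalization of $F$ give

$$F^\flat(z\omega)=\prod_j\Big(1-\frac z{z_j}\Big)e^{z/z_j}, \tag{3}$$

where the $z_j$ are the zeros of the left-hand side. In particular, $F^\flat=1$ exactly when $f$ is spherically symmetric.

## IV. Blind Distribution Matching

We make the following assumptions on both experiments:

1. The pose has a density with respect to Haar measure.
2. The filter is independent of the pose, satisfies $K(-\eta)=\overline{K(\eta)}$ on $D$, and extends to an entire function on $\mathbb C^2$. There are deterministic constants such that $|K(0)|\ge c>0$ and, for every $r$, $|K|\le C_r$ on the complex ball of radius $r$.
3. The shift is bounded. It may depend on the pose and on the filter.
4. The noise is independent of the other variables. Either both noises are centered Gaussian, with arbitrary covariances, or they have the same law and its characteristic functional never vanishes.

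Assumption 2 covers the usual CTF with a Gaussian envelope, when $D$ lies inside the aperture, the amplitude contrast is nonzero, and the parameters are bounded. It also covers any random real point-spread function with unit integral whose support and $L^1$ norm are uniformly bounded. Unlike [1], we allow the filters to have common zeros.

The vector $\nabla K(0)/K(0)$ is bounded and purely imaginary. We absorb it into the shift and assume from now on that $\nabla K(0)=\nabla K'(0)=0$.

**Theorem 1.** *If two experiments satisfy Assumptions 1–4 and match, then at least one of the following holds.*

*(i) Separation:*

$$F^\flat_R\overset{d}{=}G^\flat_{R'}\qquad\text{and}\qquad KF^\circ\overset{d}{=}K'G^\circ. \tag{4}$$

*(ii) Exchange: almost surely, $K'$ is a slice of $F^\flat$ times an entire function, and $K$ is a slice of $G^\flat$ times an entire function. With positive probability, each of these slices can be taken nonconstant, unless the corresponding structure is spherically symmetric.*

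In case (i), the blind data determine as much about $F^\flat$ as noiseless, unfiltered projections would. To exclude case (ii) and to pass from projections to structures, we need two definitions.

A filter is *symmetric* if it is an even entire function times a zero-free entire function. Every real-valued filter is symmetric. So is a CTF with odd aberrations such as coma, because these contribute the exponential of a polynomial [10].

A structure is *nondegenerate* if two of its moments $M_k(\omega)=\int(x\cdot\omega)^k\,df(x)$, viewed as functions on $S^2$, have linearly independent gradients at some point. This holds whenever the convex hull of the support is a polytope that is not contained in a line (Lemma 3). In particular, it holds for every voxel volume, whatever its point group.

**Theorem 2.** *Let two experiments satisfy Assumptions 1–4 and match. Then (4) holds in each of the following cases:*

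- *(a) $K'$ is almost surely symmetric and $f$ is not centrosymmetric;*
- *(b) $K$ is almost surely symmetric and $g$ is not centrosymmetric;*
- *(c) $K$ takes at most countably many values and $g$ is not spherically symmetric.*

*If (4) holds and $f$ is nondegenerate, then there is $O\in O(3)$ such that*

$$G(\xi)=\beta(\xi)F(O\xi),\qquad K'\overset{d}{=}K/\beta,\qquad \beta=G^\circ/F^\circ. \tag{5}$$

*Conversely, let $f$ be centrosymmetric but not spherically symmetric, and let $K$ be almost surely symmetric. Then some matching experiment with symmetric filters violates both (4) and (5). Its filters are real-valued if $K$ is.*

Case (a) needs nothing beyond Assumption 2 from the true microscope. Cases (b) and (c) need nothing more from the simulated one.

Case (c) describes a dataset with one filter per micrograph. For such data and a nondegenerate $f$, a simulator with freely learned optics has only two kinds of exact solutions: spherically symmetric structures, and the true structure in the sense of (5). If neither $F$ nor $G$ has an isotropic factor, then $\beta=1$ and the law of the CTF is recovered exactly.

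## V. The Moving Zeros of an Image

We convert products of functions into sums of point configurations. Let $e_\theta=(\cos\theta,\sin\theta)$, identified with a vector of $\mathbb R^3$ when needed. Fix a dense sequence of distinct angles $\theta_1,\theta_2,\dots$ in $[0,\pi)$.

Let $Y$ be entire on $\mathbb C^2$ with $Y(0)\neq0$. Let $\theta$ be one of the $\theta_j$, and let $z_0$ be a zero of multiplicity $m$ of $z\mapsto Y(ze_\theta)$. The lowest homogeneous Taylor term of

$$(u,w)\mapsto Y\big((z_0+u)e_{\theta+w}\big)$$

has degree at most $m$ and factors as $c\,w^l\prod_i(u-v_iw)$. For each $i$ with $v_i\ne0$, we call $(\theta,z_0,v_i)$ a *mark* of $Y$. A mark records a zero together with its velocity as the line turns. Marks are counted with multiplicity and lie in $E=\bigcup_nE_n$, where

$$E_n=\{\theta_1,\dots,\theta_n\}\times\{|z|\le n\}\times(\mathbb C\setminus\{0\}).$$

Three properties follow from the definition.

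- The marks of a product are those of its factors taken together, because lowest terms multiply.
- Zero-free functions and isotropic functions have no marks.
- A zero of multiplicity $m$ carries at most $m$ marks.

Let $A,B,L,L'$ be the counting measures of the marks of $F_R,G_{R'},K,K'$, respectively. They are measurable, since zeros of entire functions of one variable admit Borel enumerations. By Jensen's formula, their masses on each $E_n$ have deterministic bounds.

A *family* is a finite collection of disjoint Borel subsets $U_1,\dots,U_J$ of some $E_n$. It defines the generating polynomial

$$a(s)=\mathbb E\prod_{j=1}^Js_j^{A(U_j)}, \tag{6}$$

and likewise $b,k,k'$ for $B,L,L'$. Matching will give $ak=bk'$. The central step is the following result.

**Proposition 1.** *Let $R$ have a density. For every $n$, there is a finite Borel partition of $E_n$ such that, for each of its finite refinements, $a$ is either equal to $1$ or irreducible over $\mathbb C$.*

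The reason is a count of dimensions. Each mark has at least two degrees of freedom, so two independent marks would have at least four. A pose has only three.

## VI. Examples

### A. Exchange

Let $f$ and $g$ be arbitrary, and let $R,R',S,S'$ be independent and uniform. The filters $K=G_S$ and $K'=F_{S'}$ give matching experiments. Thus, case (ii) cannot be removed from Theorem 1.

### B. Filters That Depend on the Pose

Let $g$ be a uniform cube and $f=g*h$, where $h$ is a structure without spherical symmetry and has transform $H$. Take $K=1$, $R'=R$, and $K'=H_R$. The experiments match. Case (i) fails because only $K'$ is random. Case (ii) fails because every slice of $G^\flat=G$ has zeros. Independence is therefore needed.

### C. Poses Without a Density

Take uniform boxes with sides $(2\alpha,1,1)$ and $(2\alpha',1,1)$, where $\alpha\neq\alpha'$, and rotate them only about the first axis. With $\operatorname{sinc}x=(\sin x)/x$, the filters $K=\operatorname{sinc}(\alpha'\eta_1)$ and $K'=\operatorname{sinc}(\alpha\eta_1)$ give matching experiments. Case (i) fails because $F^\circ=G^\circ=1$ and $K\ne K'$. Case (ii) fails because no slice of a box divides a nonzero function of $\eta_1$ alone.

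### D. Degenerate Structures

A uniform ellipsoid with covariance $\Sigma$ has transform $\phi(\xi^{\mathsf T}\Sigma\xi)$ for a fixed function $\phi$. Its slice is determined by the upper $2\times2$ block of $R^{\mathsf T}\Sigma R$, which can be any symmetric matrix whose eigenvalues interlace those of $\Sigma$.

If $\Sigma$ has distinct eigenvalues, the map from poses to blocks is therefore a local diffeomorphism somewhere. Two nearby, noncongruent ellipsoids then satisfy (4) for suitable pose densities. Hence (5) needs a hypothesis on $f$. Such pairs are also exceptions to the mutual singularity stated in [2, Theorem 3.1], which we do not use.

## VII. Discussion

### A. CryoGAN and Theorem 2

Theorem 2 yields a consistency statement for exact Wasserstein minimization. Suppose that the noise law is known, satisfies Assumption 4, and has a finite first moment in $L^2(D)$. Restrict the simulator to even filters. Fix the constants in Assumption 2, as well as bounds on the support, the shift, and the pose density. Assume that the true experiment belongs to this class.

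The class is weakly compact, and the image law is continuous on it for the Wasserstein-1 distance. By the triangle inequality, an empirical minimizer is at most twice as far from the true image law as the empirical measure is. This distance tends to zero almost surely. Every accumulation point of the minimizers therefore matches the truth. It satisfies (5) if $f$ is nondegenerate and not centrosymmetric.

### B. Limitations and Future Work

The proof continues noiseless images analytically from $D$ to $\mathbb C^2$. It gives no rate and no numerical method, and it does not cover finitely many pixels or the dynamics of adversarial training. Quantitative bounds are the natural next step. Noise that is itself modulated by the random CTF also falls outside Assumption 4.

## Appendix: Proofs of Theorems 1 and 2

We first remove the noise and the shifts. We then describe the marks of a slice and prove Proposition 1. The two theorems follow from unique factorization of polynomials.

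### A. Removal of Noise and Shifts

For $\psi\in C_c^\infty(D)$, the variable $X=\operatorname{Re}\langle\hat y,\psi\rangle$ is a bounded signal term plus an independent noise term. In the Gaussian case, the variance of the noise term equals $\lim_{s\to\infty}2s^{-2}\log\mathbb Ee^{sX}$, so it is the same in both experiments. Under either form of Assumption 4, we can therefore divide characteristic functions. The signal terms have the same law.

The Cramér–Wold theorem extends this to joint laws. Countably many test functions separate entire functions, so the noiseless images have the same law as random entire functions. Applying the map $Y\mapsto Y\exp(-\eta\cdot\nabla Y(0)/Y(0))$ removes the shifts and gives

$$KF_R\overset{d}{=}K'G_{R'}. \tag{7}$$

Hence $A+L\overset{d}{=}B+L'$. By independence, for every family,

$$ak=bk'. \tag{8}$$

### B. The Marks of a Slice

**Lemma 1.** *For each $n$, there is an open set $\mathcal O_n\subset SO(3)$ of full Haar measure with the following properties.*

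1. *Near each point of $\mathcal O_n$, the marks of $F_R$ in $E_n$, listed with repetition, are real-analytic functions $\zeta_1(R),\dots,\zeta_N(R)$ whose differentials have real rank at least two.*
2. *For $R\in\mathcal O_n$ and $j\le n$, each zero of $z\mapsto F_R^\flat(ze_{\theta_j})$ in $|z|\le n$ carries as many marks as its multiplicity.*

*In particular, any given point of $E$ is almost surely not a mark of $F_R$.*

*Proof.* The marks of $F_R$ are those of $F^\flat_R$. Locally in $\omega\in S^2$, choose $r>n$ such that $F^\flat(z\omega)\neq0$ on $|z|=r$. The power sums of the zeros in $|z|<r$ are contour integrals, hence real-analytic in $\omega$. The number of distinct zeros is the rank of the Hankel matrix of these power sums. It is thus maximal outside a proper analytic subset.

Where this number is maximal, multiplicities are locally constant. A zero of multiplicity $m$ is then a simple zero of the $(m-1)$th derivative in $z$, so it is a real-analytic function $\rho(\omega)$.

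No such $\rho$ is constant on an open set. If $\rho\equiv c$, then $F^\flat(c\omega)$ would vanish on all of $S^2$. Then $F^\flat$ would vanish on the complex quadric $\xi\cdot\xi=c^2$, contrary to (2).

Fix $\theta\in\{\theta_1,\dots,\theta_n\}$. Put $\omega=Re_\theta$, $\tau=Re_{\theta+\pi/2}$, and $\nu=\omega\times\tau$. Since $d\rho\not\equiv0$, both $d\rho_\omega(\tau)$ and $d\rho_\omega(\nu)$ are nonzero outside a proper analytic set of poses. The zero $\rho(\omega)$ then carries $m$ copies of the mark

$$\zeta(R)=\big(\theta,\ \rho(\omega),\ d\rho_\omega(\tau)\big).$$

Rotation about $\omega$ changes the last two entries at the rate $(0,\pm d\rho_\omega(\nu))$. Rotation about $\tau$ changes them at a rate of the form $(\pm d\rho_\omega(\nu),*)$. These two vectors are linearly independent.

Finally, the equality $|\rho|=n$ holds either identically on a connected neighborhood or on a null set. Membership in $E_n$ is therefore locally constant almost everywhere. A countable covering completes the proof. ∎

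### C. Proof of Proposition 1

Let $N$ be the largest value that $A(E_n)$ takes with positive probability. If $N=0$, then $a=1$. Assume that $N\ge1$. We use the Euclidean distance between marks with the same angle, and regard marks with different angles as infinitely far apart. The constants below do not depend on the small parameter $\delta$.

**A region of poses.** By Lemma 1, there is a small ball $V\subset\mathcal O_n$ of positive probability on which there are exactly $N$ marks $\zeta_j(R)$, all Lipschitz in $R$. We choose $V$ so that, for each $j$, two real components of $\zeta_j$ are part of a coordinate system near $\overline V$. Then, for every $\zeta\in E_n$,

$$\operatorname{Haar}\{R\in V:\ |\zeta_j(R)-\zeta|<\delta\}\le C\delta^2. \tag{9}$$

Apply the Lebesgue differentiation theorem to the pose density. It gives a set $V'\subset V$ of positive Haar measure and constants $c,\delta_0>0$ with the following property. For $S\in V'$ and $\delta<\delta_0$, the ball of radius $\delta$ about $S$ lies in $V$ and has probability at least $c\delta^3$.

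**Three test sets.** Draw $S_1,S_2,S_3$ independently and uniformly from $V'$. Let $W_i\subset E_n$ be the $\delta$-neighborhood of the marks of $F_{S_i}$ in $E_n$. With the $S_i$ held fixed, define

$$p_i=\mathbb P\big(A(W_i)=N\big),\qquad q=\mathbb P\big(A(W_i)>0\text{ for at least two indices }i\big).$$

The Lipschitz property and the choice of $V'$ give $p_i\ge c'\delta^3$.

Now fix a pose with at most $N$ marks in $E_n$. By (9), the probability over $S_i$ that $W_i$ contains one of these marks is $O(\delta^2)$, uniformly in the pose. These three events are independent. By Fubini's theorem, the mean of $q$ over the $S_i$ is $O(\delta^4)$.

Again by (9), the $W_i$ are pairwise disjoint with probability $1-O(\delta^2)$. Markov's inequality therefore lets us fix the $S_i$ so that the $W_i$ are disjoint and

$$p_i\ge c'\delta^3,\qquad q\le C'\delta^4. \tag{10}$$

**Irreducibility.** Take any finite partition that refines $\{W_1,W_2,W_3,E_n\setminus\bigcup_iW_i\}$. Its polynomial $a$ has degree $N$. In the homogeneous part of degree $N$, set the variables of the cells in $W_i$ equal to $p_i^{-1/N}x_i$, and set all other variables to zero. By (10), the result is

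$$x_1^N+x_2^N+x_3^N+\big(\text{mixed terms with coefficients }O(\delta)\big). \tag{11}$$

This form does not depend on the refinement.

The Fermat form $x_1^N+x_2^N+x_3^N$ is irreducible, since it defines a smooth projective plane curve. The reducible forms of degree $N$ are a closed subset of the projective space of forms, being a finite union of continuous images of compact spaces. Hence (11) is irreducible for small $\delta$.

If $a$ were a product of two nonconstant polynomials, their leading homogeneous parts would factor (11) into two forms of positive degree. Thus $a$ is irreducible. ∎

### D. Proof of Theorem 1

**Lemma 2.** *Either $A\overset{d}{=}B$, or, for every family, $a$ divides $k'$ and $b$ divides $k$.*

*Proof.* Suppose that the laws differ, so that $a\ne b$ for some family $\mathcal U_0$. Let $\mathcal U$ be any family, and choose $E_n$ to contain both. Take a finite partition of $E_n$ that refines $\mathcal U_0$, $\mathcal U$, and the partitions of Proposition 1 for both experiments. The polynomials of $\mathcal U_0$ and $\mathcal U$ are obtained from those of this partition by identifying variables or setting them to $1$.

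For this partition, $a$ and $b$ are distinct, each is irreducible or equal to $1$, and both take the value $1$ at $(1,\dots,1)$. They are therefore coprime. By (8), $a$ divides $k'$ and $b$ divides $k$. These divisibilities survive the substitution that leads to $\mathcal U$. ∎

**The first alternative gives (i).** By Lemma 1, $A$ almost surely determines the zeros of $F^\flat_R$, with multiplicities, on all the lines $\mathbb Ce_{\theta_j}$. Formula (3) then determines $F_R^\flat$ on these lines, and hence everywhere. The same measurable rule recovers $G^\flat_{R'}$ from $B$. Thus $F^\flat_R\overset{d}{=}G^\flat_{R'}$.

For real $\eta^1,\dots,\eta^m$, independence and (7) now give

$$\Big(\mathbb E\prod_j(KF^\circ)(\eta^j)-\mathbb E\prod_j(K'G^\circ)(\eta^j)\Big)\ \mathbb E\prod_jF^\flat_R(\eta^j)=0.$$

The last factor is nonzero near the origin, so the first factor, which is analytic, vanishes identically. Replacing $\eta^j$ by $-\eta^j$ conjugates the corresponding term. All mixed moments of the values of $KF^\circ$ and $K'G^\circ$ therefore agree. These values are bounded, so the two laws coincide.

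**The second alternative gives (ii).** For each $n$, partition $E_n$ into finitely many cells, each with a single angle and with diameter at most $1/n$ in $z$. Since $a$ divides $k'$, every monomial of $k'$ is a multiple of some monomial of $a$. Hence, for almost every realization of $K'$ and every $n$, there is a pose $R_n\in\mathcal O_n$ such that $K'$ has at least as many marks as $F_{R_n}$ in each cell. Pass to a subsequence with $R_n\to R_*$.

Let $z_0$ be a zero of multiplicity $m$ of $z\mapsto F^\flat_{R_*}(ze_{\theta_j})$, and let $\epsilon>0$. By Hurwitz's theorem and Lemma 1, for large $n$ the slice $F_{R_n}$ has at least $m$ marks on this line with $|z-z_0|<\epsilon$. So $K'$ has at least $m$ zeros on this line within distance $\epsilon+1/n$ of $z_0$. It follows that $K'$ vanishes there to order at least $m$. Thus

$$Q=K'/F^\flat_{R_*}$$

is holomorphic near $0$ and entire on each line $\mathbb Ce_{\theta_j}$.

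We next show that $Q$ is entire on $\mathbb C^2$. Fix $r>0$. Every angle has a neighborhood on which the denominator is bounded away from zero on some circle $|z|=r'\ge r$. By the maximum principle and compactness, $|Q(ze_{\theta_j})|\le C(r)$ for all $j$ and all $|z|\le r$. Cauchy's estimates and the density of the angles then give $|Q_m(e_\theta)|\le C(r)r^{-m}$ for all $\theta$, where $Q_m$ is the homogeneous Taylor term of degree $m$. Write

$$Q_m(\eta)=\sum_{l=0}^m q_{ml}\,(\eta_1+i\eta_2)^l(\eta_1-i\eta_2)^{m-l}.$$

The $q_{ml}$ are Fourier coefficients of $\theta\mapsto Q_m(e_\theta)$ and obey the same bound. Since $r$ is arbitrary, the Taylor series of $Q$ converges everywhere.

Finally, suppose that $f$ is not spherically symmetric. By (3) and Lemma 1, there is $n_0$ such that $A(E_{n_0})>0$ with positive probability. For $n\ge n_0$, choose the above partitions so that $E_{n_0}$ is a union of cells. Grade the polynomials by their degree in the variables of those cells.

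Leading parts multiply, so the leading part of $a$ divides that of $k'$. Consider the event, of positive probability, that $L'(E_{n_0})$ equals its essential maximum. On this event, every $R_n$ can be chosen with a mark in $E_{n_0}$. Then $F^\flat_{R_*}$ has a zero and is nonconstant.

The same argument applies to $K$ and $G^\flat$. ∎

### E. Proof of Theorem 2

**Exclusion of the exchange.** It suffices to rule out the second alternative of Lemma 2. Cases (a) and (b) differ only by swapping the experiments. We therefore assume that $b$ divides $k$ for every family, and treat (b) and (c).

In case (b), the marks of $K$ are invariant under the involution $\iota(\theta,z,v)=(\theta,-z,-v)$. Choose a Borel set $E^+$ such that $E$ is the disjoint union of $E^+$ and $\iota E^+$. Let $U\subset E^+\cap E_n$ be Borel.

For the family $(U,\iota U)$, the polynomial $k$ depends only on $s_1s_2$. Its irreducible factors are among $s_1$, $s_2$, and $s_1s_2-c$ with $c\ne0$. Hence $b$ is a monomial times a polynomial in $s_1s_2$. This means that $B(U)-B(\iota U)$ is almost surely equal to a fixed integer.

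The finite measure $U\mapsto\mathbb E[B(U)+B(\iota U)]$ has no atoms, by Lemma 1. Splitting $U$ into pieces of measure less than $1$ shows that the integer is zero. So $B$ is almost surely invariant under $\iota$. By (3), $G^\flat(z\omega)$ is then even in $z$ for a set of $\omega$ of positive area. The odd Taylor terms of $G^\flat$ vanish, so $g$ is centrosymmetric. This contradicts (b).

In case (c), the marks of the possible filters form a countable set $U_0$. For the single set $E_n\setminus U_0$ we have $k=1$, and hence $b=1$. Lemma 1 gives $B(U_0)=0$ almost surely, so $B=0$ almost surely. By (3), $G^\flat=1$, which contradicts (c).

**From projections to structures.** This step is a form of the classical common-lines argument. Assume (4), with $f$ nondegenerate.

The set $\{(R,S):F^\flat_R=G^\flat_S\}$ is real algebraic, because equality of Taylor coefficients is a polynomial condition. By (4), its projection onto the first factor has positive Haar measure. We use the following standard facts [18]. The image of a semialgebraic map is semialgebraic, and the map has a semialgebraic section over it. A semialgebraic set of positive measure has interior. A semialgebraic map on an open set is analytic on a dense open subset. Together, they give an analytic map $S(\cdot)$ on an open set of poses such that $F^\flat_R=G^\flat_{S(R)}$.

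Let $\Phi(\omega)$ and $\Psi(\omega)$ list the real and imaginary parts of the homogeneous Taylor terms of $F^\flat$ and $G^\flat$ at $\omega\in S^2$. Then

$$\Phi(Re_\theta)=\Psi\big(S(R)e_\theta\big). \tag{12}$$

Since $F^\circ(z\omega)$ does not depend on $\omega$, the components of $\Phi$ span the same space as the moments $M_k$. So $d\Phi$ has rank two on a dense open subset of $S^2$. Choose $R_0$ in the domain of $S(\cdot)$ with $R_0e_0$ in this subset.

Differentiating (12) in $R$ shows that $d\Psi$ has rank two at $S(R_0)e_0$. Two of its components thus form a chart $\Psi_0$ there. Let $\Phi_0$ be the corresponding components of $\Phi$, and put $T=\Psi_0^{-1}\circ\Phi_0$ on a small connected neighborhood of $R_0e_0$. Then

$$T(Re_\theta)=S(R)e_\theta$$

for $(R,\theta)$ near $(R_0,0)$.

The pairs $(Re_\theta,Re_{\theta'})$ with small $\theta\ne\theta'$ fill an open subset of $S^2\times S^2$. On this subset, $T(\omega)\cdot T(\omega')=\omega\cdot\omega'$. By analyticity, the identity holds on the whole neighborhood, so $T$ is the restriction of an orthogonal map. Equation (12) gives $\Phi=\Psi\circ T$ on an open set, whence $F^\flat=G^\flat\circ T$. Together with (4), this is (5) with $O=T^{-1}$.

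**The converse.** Let $f$ be centrosymmetric, so that $F_R$ is even and real-valued. Take $g=\delta_0$ and $K'=KF_R$. Keep the shift and the noise, and let $R'$ be an independent uniform pose. This experiment satisfies the assumptions, has symmetric filters, and matches the true one. Since $G^\flat=1\neq F^\flat$, both (4) and (5) fail. ∎

### F. A Criterion for Nondegeneracy

**Lemma 3.** *If the convex hull of the support of $f$ is a polytope that is not contained in a line, then $f$ is nondegenerate.*

*Proof.* Such an $f$ is not spherically symmetric, so some moment $M_k$ has a nonzero gradient on a dense open subset of $S^2$. Suppose that $f$ is degenerate. On this subset, all moments are then constant along the level curves of $M_k$. So is the law of $x\cdot\omega$ under $f$, and so is the right endpoint of its support.

Let $x_0\ne0$ be a vertex of the polytope. On an open set of directions, this endpoint equals $x_0\cdot\omega$. There, the level curves are arcs of circles about the axis $x_0$. Infinitesimal rotation about $x_0$ thus annihilates every moment on an open set, and hence everywhere. It follows that $f$ is invariant under all rotations about $x_0$. This forces the polytope to lie in a line, a contradiction. ∎

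## References

[1] H. Gupta, M. T. McCann, L. Donati, and M. Unser, "CryoGAN: A new reconstruction paradigm for single-particle cryo-EM via deep adversarial learning," *IEEE Trans. Comput. Imag.*, vol. 7, pp. 759–774, 2021.

[2] V. M. Panaretos, "On random tomography with unobservable projection angles," *Ann. Statist.*, vol. 37, no. 6A, pp. 3272–3306, 2009.

[3] A. B. Goncharov, "Integral geometry and three-dimensional reconstruction of randomly oriented identical particles from their electron microphotos," *Acta Appl. Math.*, vol. 11, pp. 199–211, 1988.

[4] L. Lamberg, "Unique recovery of unknown projection orientations in three-dimensional tomography," *Inverse Probl. Imag.*, vol. 2, no. 4, pp. 547–575, 2008.

[5] N. Sharon, J. Kileel, Y. Khoo, B. Landa, and A. Singer, "Method of moments for 3D single particle ab initio modeling with non-uniform distribution of viewing angles," *Inverse Problems*, vol. 36, no. 4, 044003, 2020.

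[6] T. Bendory, D. Edidin, J. Katz, S. Kreymer, and N. Sharon, "Provable orbit recovery over SO(3) from the non-uniform second moment," 2026, *arXiv:2602.20590*.

[7] A. Balanov, T. Bendory, and D. Edidin, "Group-invariant moments under tomographic projections," 2026, *arXiv:2604.08330*.

[8] A. Balanov, T. Bendory, D. Edidin, J. Katz, S. Kreymer, and N. Sharon, "Provable method of moments for cryo-EM," 2026, *arXiv:2610.17892*.

[9] A. Rohou and N. Grigorieff, "CTFFIND4: Fast and accurate defocus estimation from electron micrographs," *J. Struct. Biol.*, vol. 192, no. 2, pp. 216–221, 2015.

[10] J. Zivanov, T. Nakane, and S. H. W. Scheres, "Estimation of high-order aberrations and anisotropic magnification from cryo-EM data sets in RELION-3.1," *IUCrJ*, vol. 7, no. 2, pp. 253–267, 2020.

[11] R. G. Lane and R. H. T. Bates, "Automatic multidimensional deconvolution," *J. Opt. Soc. Amer. A*, vol. 4, no. 1, pp. 180–188, 1987.

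[12] M. H. Hayes, "The reconstruction of a multidimensional sequence from the phase or magnitude of its Fourier transform," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 30, no. 2, pp. 140–154, 1982.

[13] G. Harikumar and Y. Bresler, "Perfect blind restoration of images blurred by multiple filters: Theory and efficient algorithms," *IEEE Trans. Image Process.*, vol. 8, no. 2, pp. 202–219, 1999.

[14] T. Kaneko and T. Harada, "Blur, noise, and compression robust generative adversarial networks," in *Proc. IEEE/CVF Conf. Comput. Vis. Pattern Recognit.*, 2021.

[15] Yu. V. Linnik and I. V. Ostrovskii, *Decomposition of Random Variables and Vectors*. Amer. Math. Soc., 1977.

[16] É. Gassiat, S. Le Corff, and L. Lehéricy, "Deconvolution with unknown noise distribution is possible for multivariate signals," *Ann. Statist.*, vol. 50, no. 1, pp. 303–323, 2022.

[17] R. P. Boas, *Entire Functions*. Academic Press, 1954.

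[18] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Springer, 1998.
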